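# The exact price of strict strategy-proofness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Escudé and Sinander (2020) showed that any strategy-proof auction can be made strictly strategy-proof by an arbitrarily small change. I ask when this can be done with no change at all in interim payoffs. For one good, linear payoffs and independent atomless values with support [0,1], it can be done iff interim winning probabilities are strictly increasing and bounded away from one, and Border's inequalities are strict away from the vertices of the cube. Every strictly strategy-proof auction is then equivalent to an essentially unique raffle. I also characterise the interim allocations compatible with a prescribed penalty for lying, and find the optimal auction for each such penalty. The first characterisation extends, in a modified form, to all downward-closed constraints on the set of winners.

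## 1 Introduction

A mechanism is *strictly* strategy-proof if every lie hurts the liar, whatever the others report. Escudé and Sinander (2020) showed that this property is 'essentially for free', since it can be obtained by mixing any strategy-proof auction with a small lottery.

Weak strategy-proofness is free in a stronger sense. With linear payoffs and independent values, every Bayesian auction has a strategy-proof counterpart that gives each type *exactly* the same expected payoff (Manelli and Vincent, 2010; Gershkov et al., 2013). When is strictness free in this sense? And when it is not, what does it cost? I answer both questions under those assumptions, for atomless values with support [0,1].

In §3, I show that for a single good, the first answer is a strict version of Border's theorem. Moreover, whenever strictness is exactly for free, it can be delivered by a *raffle*, in which higher reports buy more tickets. The lottery used as a perturbation by Escudé and Sinander is a raffle, so up to interim equivalence, all strictly strategy-proof auctions have the form of their example.

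In §4, I prescribe how much each lie must cost, and compute the slack that this requires in each of Border's inequalities. I then find the optimal auction. It reserves a share of the good for each agent, and hands the unclaimed part of the leader's share to the runner-up. For a single good, this answers a question of Fiat et al. (2013) about the trade-off between strength of incentives and welfare.

In §5, I extend the characterisation of §3 to arbitrary downward-closed constraints. Strict feasibility inequalities are still enough under matroid constraints, but not in general.

## 2 Environment

There are $n\ge2$ agents. Agent $i$ has payoff $x^it^i-p^i$, where $x^i$ is her probability of winning, $p^i$ her payment and $t^i\in[0,1]$ her type. Types are independent, and the distribution $F^i$ of $t^i$ is atomless with support $[0,1]$. A mechanism $(X,P)$ consists of a measurable allocation rule $X:[0,1]^n\to[0,1]^n$ and payments $P$. Until §5 there is one good, and $X$ is *feasible* iff $\sum_iX^i(t)\le1$ for all $t$.

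The loss of type $t^i$ from reporting $r^i$ against $t^{-i}$ is
$$L^i(t^i,r^i,t^{-i})=\big[t^iX^i(t)-P^i(t)\big]-\big[t^iX^i(r^i,t^{-i})-P^i(r^i,t^{-i})\big].$$
The mechanism is *weakly (strictly) strategy-proof* iff this is non-negative (positive) whenever $r^i\ne t^i$. The weak half of the next result is standard, and the strict half follows from Lemma 1 of Escudé and Sinander (2020). Both hold for outcomes in any compact interval.

**Monotonicity lemma.** There are payments making $X$ weakly (strictly) strategy-proof iff every $X^i(\cdot,t^{-i})$ is weakly (strictly) increasing.

A *reduced form* is a profile $Q$ of weakly increasing functions $Q^i:[0,1]\to[0,1]$. A rule $X$ *implements* $Q$ iff $\mathbf E[X^i(t)\mid t^i]=Q^i(t^i)$ a.s. for each $i$. Monotone functions that agree a.s. agree on a dense set, hence off a countable set. So by the envelope formula, two Bayesian incentive-compatible mechanisms that implement the same $Q$ give every type the same interim payoff, up to a lump sum for each agent.

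For cutoffs $c\in[0,1]^n$, let $S_c=\{i:t^i>c^i\}$ and
$$B(c)=1-\prod_iF^i(c^i)-\sum_i\int_{c^i}^1Q^i\,dF^i .$$
The benchmark is the following known result (Border, 1991; Manelli and Vincent, 2010; Che, Kim and Mierendorff, 2013).

**Border's theorem.** A reduced form is implemented by a feasible and weakly strategy-proof mechanism iff $B(c)\ge0$ for all $c$.

My constructions all rest on one lemma. A *score profile* $\phi$ is a profile of bounded, weakly increasing functions $\phi^i:[0,1]\to\mathbf R$. Write $\phi(t)=(\phi^i(t^i))_i$, and similarly for other profiles. The cutoffs of $\phi$ at level $y$ are $c^i(y)=\inf\{s:\phi^i(s)>y\}$, with $\inf\varnothing=1$. Thus $\{i:\phi^i(t^i)>y\}=S_{c(y)}$ a.s.

**Lemma 1.** Let $\Psi(z,t)$ be continuous on $\mathbf R^n\times[0,1]^n$, and convex and continuously differentiable in $z$. Assume that $\Psi_i=\partial\Psi/\partial z^i$ lies in $[0,1]$ and does not depend on $t^i$. Let $R$ be a reduced form such that
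$$J(\phi)=\mathbf E\big[\Psi(\phi(t),t)-\phi(t)\cdot R(t)\big]\ge0$$
for every score profile $\phi$. Then there are score profiles $\phi_k$ with $J(\phi_k)\le J(0)$ such that the rules $Y_k^i(t)=\Psi_i(\phi_k(t),t)$ satisfy
$$\mathbf E\,Y^i_k(s,t^{-i})\to R^i(s)\quad\text{for all $i$ and } s\in(0,1).$$

The proof is in appendix A.

## 3 When strictness is exactly for free

A *raffle* gives agent $i$ a number $w^i(t^i)$ of tickets, where $w^i:(0,1)\to(0,\infty)$ is strictly increasing, and gives the seller $w^0\in\{0,1\}$ tickets. It allocates by
$$X^i(t)=\frac{w^i(t^i)}{w^0+\sum_{j=1}^nw^j(t^j)}\qquad\text{for }t\in(0,1)^n .$$

**Proposition 1.** For a reduced form $Q$, the following are equivalent.

1. $Q$ is implemented by a feasible and strictly strategy-proof mechanism.
2. Each $Q^i$ is strictly increasing with $Q^i(1-)<1$, and $B(c)>0$ for all $c\notin\{0,1\}^n$.
3. $Q$ is implemented by a raffle with bounded ticket functions.

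The allocation rule in (3) is unique up to a null set, and it extends to a feasible and strictly strategy-proof mechanism on $[0,1]^n$.

Appendix C derives this from the more general Proposition 4. No lower bound on the slack $B(c)$ or on the slope of $Q^i$ is required, and $Q^i$ may be discontinuous or singular.

Escudé and Sinander's perturbing lottery has $w^0=0$ and $w^i(s)=1+s$. By Proposition 1, varying the tickets generates every reduced form that strictly strategy-proof auctions can achieve.

The efficient reduced form is not among them, since it has $B(s,\dots,s)=0$ for every $s$. So the symmetric first-price auction has no strictly strategy-proof equivalent, even though its interim incentives are strict. However, it is enough to call off the sale with a small probability that does not depend on the bids.

**Corollary 1.** If $Q$ is strictly increasing and implemented by some feasible rule, then for every $\varepsilon\in(0,1)$, $(1-\varepsilon)Q$ is implemented by a strictly strategy-proof raffle.

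*Proof.* The slack of $(1-\varepsilon)Q$ is $(1-\varepsilon)B(c)+\varepsilon[1-\prod_iF^i(c^i)]$, which is positive unless $c=(1,\dots,1)$. Hence (2) holds. ∎

**Remark 1.** Escudé and Sinander note that the revelation principle fails for strict dominance. This does not matter when $Q$ is strictly increasing. Distinct types must then take distinct actions, so any implementation in strictly dominant strategies induces a strictly strategy-proof direct mechanism.

## 4 The price of a given degree of strictness

Fix continuous, weakly increasing functions $\mu^i:[0,1]\to[0,1]$ with $\mu^i(0)=0$. Call a mechanism *$\mu$-strict* iff
$$L^i(t^i,r^i,t^{-i})\ge\int_{r^i}^{t^i}\big[\mu^i(s)-\mu^i(r^i)\big]\,ds\qquad\text{for all }i,t^i,r^i,t^{-i}.$$
If each $\mu^i$ is strictly increasing, this implies strict strategy-proofness. For $\mu^i(s)=ms$ the bound is $m(t^i-r^i)^2/2$, which is the *$m$-strong truthfulness* of Fiat et al. (2013).

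The right-hand side is the loss in the one-agent mechanism with allocation $\mu^i(s)$ and payment $s\mu^i(s)-\int_0^s\mu^i$. Subtracting that mechanism and applying the monotonicity lemma shows that $X$ can be made $\mu$-strict iff
$$X^i(\cdot,t^{-i})-\mu^i\ \text{ is weakly increasing for all } i \text{ and } t^{-i}.\tag{M}$$
In particular $X^i(t)\ge\mu^i(t^i)$, so feasibility requires $\sum_i\mu^i(1)\le1$. Assume this throughout the section.

Give each agent $i$ the share $\mu^i(t^i)$, and divide the rest of the good into $n+1$ *lots*, of sizes
$$\nu^0=1-\sum_i\mu^i(1),\qquad\nu^j=\nu^j(t^j)=\mu^j(1)-\mu^j(t^j)\quad(j=1,\dots,n).$$
Lot $j$ is what agent $j$ must still be able to gain by raising her report. It can therefore go to anybody except her. The total size of the lots available to a set $S$ of agents is
$$K(S,t)=\sum_{j=0}^n\nu^j\,\mathbf 1\{S\setminus\{j\}\neq\varnothing\}.$$

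**Lemma 2.** If $X$ is feasible and satisfies (M), then $\sum_{i\in S}[X^i(t)-\mu^i(t^i)]\le K(S,t)$ for all $S$ and $t$.

*Proof.* The terms $X^i-\mu^i$ are non-negative, and their sum is at most $1-\sum_i\mu^i(t^i)=\sum_{j=0}^n\nu^j$. This settles $|S|\ge2$, and $S=\varnothing$ is trivial. For $S=\{i\}$, apply the same bound at $(1,t^{-i})$, where $\nu^i=0$, and then use (M). ∎

Write $F^{-j}(c)=\prod_{l\ne j}F^l(c^l)$ and
$$W(c)=\sum_{j=1}^n\left[\big(1-F^{-j}(c)\big)\int_0^{c^j}\mu^j\,dF^j+F^{-j}(c)\int_{c^j}^1\nu^j\,dF^j\right].$$

**Proposition 2.** A reduced form $Q$ is implemented by a feasible $\mu$-strict mechanism iff each $Q^i-\mu^i$ is weakly increasing and $B(c)\ge W(c)$ for all $c\in[0,1]^n$.

The case $\mu=0$ is Border's theorem as stated in §2.

*Proof.* Let $R=Q-\mu$. For every $S$,
$$K(S,t)+\sum_{i\in S}\mu^i(t^i)=\mathbf 1\{S\ne\varnothing\}\Big[1-\sum_{j\notin S}\mu^j(t^j)\Big]-\sum_{j=1}^n\nu^j\,\mathbf 1\{S=\{j\}\}.$$
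Setting $S=S_c$ and taking expectations gives
$$\mathbf E\Big[K(S_c,t)-\sum_{i\in S_c}R^i(t^i)\Big]=B(c)-W(c).\tag{1}$$

Suppose that a feasible $\mu$-strict mechanism implements $Q$. Then $B\ge W$ by (1) and Lemma 2. By (M), $R^i$ is weakly increasing on a dense set. Since $Q^i$ is monotone and $\mu^i$ continuous, $R^i$ is weakly increasing everywhere.

Conversely, suppose that the two conditions hold, so that $R$ is a reduced form. Let
$$\Psi(z,t)=\sum_{j=0}^n\nu^j\log\Big(1+\sum_{i\ne j}e^{z^i}\Big),$$
where $i$ ranges over the agents. The derivative $\Psi_i$ does not depend on $t^i$, because $z^i$ is absent from the term $j=i$. The derivatives are non-negative and sum to at most $\sum_j\nu^j\le1$. Furthermore,
$$\Psi(z,t)\ge\sum_{j=0}^n\nu^j\max_{i\ne j}(z^i)^+=\int_0^\infty K(\{i:z^i>y\},t)\,dy.\tag{2}$$
Since $R\ge0$, we also have $z\cdot R(t)\le\int_0^\infty\sum_{i:z^i>y}R^i(t^i)\,dy$. Hence by (1), every score profile satisfies
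$$J(\phi)\ge\int_0^\infty\big[B(c(y))-W(c(y))\big]\,dy\ge0 .$$

Take the rules $Y_k$ from Lemma 1. They have three properties: $Y_k^i$ is non-negative, $Y_k^i$ is weakly increasing in $t^i$, and $\sum_iY^i_k\le1-\sum_i\mu^i(t^i)$. The second holds because $\Psi_i$ is weakly increasing in $z^i$ and free of $t^i$.

The sequence $(Y_k)$ is bounded in $L^2$. By weak compactness and Mazur's lemma, there are convex combinations $\widetilde Y_k$ of $\{Y_l:l\ge k\}$ that converge in $L^2$ and a.s. Define $Y^i(t)=\liminf_k\widetilde Y^i_k(t)$ at *every* profile $t$. The three properties survive convex combinations and lower limits, and $Y$ implements $R$. So $X=\mu+Y$ is feasible, satisfies (M) and implements $Q$. ∎

The lots also identify the optimal auction. Given weakly increasing functions $\psi^i:[0,1]\to\mathbf R$, rank the agents by $\psi^i(t^i)$, breaking ties by index. The *runner-up rule* gives each agent $i$ the share $\mu^i(t^i)$, and gives each lot $j$ to the highest-ranked agent $i\ne j$ with $\psi^i(t^i)>0$, if there is one. When two or more agents have positive $\psi^i$, the leader thus takes every lot except her own, which goes to the runner-up.

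**Proposition 3.** The runner-up rule is feasible and can be made $\mu$-strict. At every profile $t$, it maximises $\psi(t)\cdot X(t)$ among all feasible $\mu$-strict mechanisms.

*Proof.* Feasibility is clear. Raising $t^i$ does not change the size of any lot for which $i$ is eligible, and can only enlarge the set of lots that she wins. So (M) holds.

For any feasible $\mu$-strict mechanism, $X\ge\mu$ and Lemma 2 give
$$\psi(t)\cdot[X(t)-\mu(t)]\le\int_0^\infty K(\{i:\psi^i(t^i)>y\},t)\,dy .$$
The runner-up rule attains this bound, by the equality in (2). ∎

If types have positive densities and weakly increasing virtual values, then taking these as $\psi$ yields the revenue-maximising individually rational $\mu$-strict auction, by Myerson's (1981) revenue formula. Taking $\psi^i(s)=s$ yields the welfare-maximising one, which does not depend on the prior.

**Corollary 2.** Let $0\le m\le1/n$, and order the types as $t_{(1)}\ge\dots\ge t_{(n)}$. Among feasible $m$-strongly truthful auctions, the least welfare loss $t_{(1)}-t\cdot X(t)$ at $t$ is
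$$m\Big[(1-t_{(1)})(t_{(1)}-t_{(2)})+\sum_{k\ge2}t_{(k)}(t_{(1)}-t_{(k)})\Big],$$
and one auction attains this at all $t$. Its maximum over $t$ is $m(n-1)/4$. With uniform types, its mean is
$$m\,\frac{n^2-2n+3}{6(n+1)} .$$

*Proof.* The formula is the loss of the runner-up rule. Its first term and its $k=2$ term add up to $d(1-d)\le1/4$, where $d=t_{(1)}-t_{(2)}$. Every other term is at most $1/4$, and all these bounds are attained at $(1,\frac12,\dots,\frac12)$.

With uniform types, the first term is a product of two spacings, with mean $1/[(n+1)(n+2)]$. The sum has mean $(n-1)\mathbf E[t_{(1)}^2]/6=n(n-1)/[6(n+2)]$. Adding gives the result. ∎

For comparison, Fiat et al. obtain $m$-strong truthfulness by running the second-price auction with probability $1-nm$ and adding $mt^i$ to each agent's allocation. With uniform types, this loses $mn(2n-1)/[3(n+1)]$, which is at least four times the minimum for every $n\ge2$.

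## 5 Other constraints

Now let the possible sets of winners be given by a downward-closed set $\mathcal A\subseteq\{0,1\}^n$ containing every unit vector $e^i$. Call $X$ feasible iff it takes values in the convex hull of $\mathcal A$. This covers multi-unit auctions with unit demand, and combinatorial auctions with known single-minded bidders.

Call agent $i$ *contested* iff $e^i+e^j\notin\mathcal A$ for some $j\ne i$. Call $Q$ *admissible* iff each $Q^i$ is strictly increasing and $Q^i(1-)<1$ for each contested $i$. The role of Border's slack is played by
$$D(\phi)=\mathbf E\Big[\max_{a\in\mathcal A}\phi(t)\cdot a-\phi(t)\cdot Q(t)\Big].$$

A *raffle* now consists of strictly increasing functions $w^i:(0,1)\to(0,\infty)$ and a non-empty set $\mathcal F\subseteq\mathcal A$ on which no coordinate is constant. It draws $a\in\mathcal F$ with probability proportional to $\prod_{i:a^i=1}w^i(t^i)$.

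**Proposition 4.** For a reduced form $Q$, the following are equivalent.

- (a) $Q$ is implemented by a feasible and strictly strategy-proof mechanism.
- (b) $Q$ is admissible, and is implemented by a feasible rule $X$, not necessarily monotone, with $X(t)\in(0,1)^n$ a.s.
- (c) $Q$ is admissible, and for each $i$ and $0<r<s<1$ there is a $\kappa>0$ such that $D(\phi)\ge\kappa[\phi^i(s)-\phi^i(r)]$ for every score profile $\phi$.
- (d) $Q$ is admissible and is implemented by a raffle.

If $\mathcal A$ is a matroid with rank function $\rho$, these are also equivalent to:

- (e) $Q$ is admissible, and $B_\rho(c)=\mathbf E\rho(S_c)-\sum_i\int_{c^i}^1Q^i\,dF^i$ is positive for all $c\notin\{0,1\}^n$.

The proof is in appendix B. The implication from (b) to (a) is a strict counterpart of the equivalence between Bayesian and dominant-strategy implementation. Subject to the condition at the top type, strict interim incentives can be turned into strict dominance whenever every agent's outcome is almost surely random.

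**Remark 2.** Beyond matroids, (c) cannot be weakened to the requirement that $Q$ be admissible and $D(\phi)>0$ unless every $\phi^i$ is constant on $(0,1)$. Take three uniform types and $\mathcal A=\{0,e^1,e^2,e^3,e^1+e^2\}$. Let $X$ serve agents 1 and 2 if $2t^1t^2>t^3$, and agent 3 otherwise. Its reduced form $Q$ is admissible, and $D\ge0$.

If $D(\phi)=0$, then $X(t)$ maximises $\phi(t)\cdot a$ a.s. Hence $\phi^1(t^1)+\phi^2(t^2)=\phi^3(2t^1t^2)$ for almost all $(t^1,t^2)$ with $2t^1t^2<1$. Since scores are bounded, letting $t^2\downarrow0$ shows that $\phi^1$ is constant on $(0,1)$. The same holds for $\phi^2$, and therefore for $\phi^3$. So the weaker requirement is met.

But let $\widehat X$ be any feasible rule implementing $Q$. The constraints $\widehat X^1+\widehat X^3\le1$ and $\widehat X^2+\widehat X^3\le1$ bind in expectation, so $\widehat X^1=\widehat X^2=1-\widehat X^3$ a.s. Consequently $\mathbf E[\widehat X^1\log(2t^1t^2/t^3)]$ is determined by $Q$. As $X^1$ is the a.s. unique maximiser of this expectation among $[0,1]$-valued functions, $\widehat X=X$ a.s. Thus (b) fails.

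## 6 Related literature

Strict ex-post incentives were studied by Bergemann and Morris (2009), and characterised in the present setting by Escudé and Sinander (2020). Both papers obtain strictness by perturbation. Fiat et al. (2013) introduced strong truthfulness, found the largest possible $m$ for one agent, and asked in their §4 for the trade-off with welfare that Corollary 2 gives for one good. Chawla, Hartline and Nekipelov (2014) optimise over rank-based auctions subject to strictly monotone position weights. That constraint makes interim allocations steep, but does not make ex-post incentives strict.

Border's (1991) theorem was extended to matroids by Alaei et al. (2012), and to capacity constraints by Che, Kim and Mierendorff (2013). Lin et al. (2025) add upper bounds on ex-post allocations in a model with binary bids. The inequalities $D\ge0$ are the support-function conditions of Goeree and Kushnir (2023). The equivalence theorems of Manelli and Vincent (2010) and Gershkov et al. (2013) deliver weak dominance. To my knowledge, the reduced forms of strictly or strongly strategy-proof mechanisms have not been characterised before.

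Raffles are the rules of Luce (1959) and Tullock (1980), and representation by such rules has precedents with finitely many types. Dughmi, Kempe and Qiang (2018) implement reduced forms under matroid constraints using independent random scores, which within a minimal tight set are rescalings of one distribution. With a Fréchet distribution and one good that is always assigned, this is a raffle. Goel and Hann-Caruthers (2024) obtain a unique Luce implementation in a contracting problem. What Propositions 1 and 4 add is the link with strict dominance, the exact conditions for a continuum of types, and constraints other than matroids.

Lemma 1 combines two known ideas. One is to obtain a monotone rule by convex minimisation, as in Gutmann et al. (1991) and Gershkov et al. (2013). The other is the duality between entropy and product-form lotteries (Csiszár, 1975).

## Appendix A: proof of Lemma 1

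The functional $J$ is convex and Lipschitz on the Hilbert space $\prod_iL^2(F^i)$. So $J(\phi)+\|\phi\|^2/(2k)$ is convex, continuous and coercive, and has a minimiser $\phi_k$. The derivatives $\Psi_i$ are bounded, so we may differentiate under the expectation. The first-order condition is
$$G^i_k(\phi^i_k(s))+\phi_k^i(s)/k=R^i(s)\quad\text{for $F^i$-almost all }s,\tag{3}$$
where $G_k^i(y)=\mathbf E\,\Psi_i\big((y,\phi_k^{-i}(t^{-i})),t\big)$. The function $G^i_k$ does not depend on $s$, because types are independent and $\Psi_i$ is free of $t^i$.

Each $G^i_k$ is continuous and weakly increasing, with values in $[0,1]$. Hence $y\mapsto G^i_k(y)+y/k$ is an increasing bijection of $\mathbf R$. Redefine $\phi^i_k$ on a null set so that (3) holds for every $s$; this changes none of the functions $G^j_k$. Then $\phi^i_k$ is weakly increasing because $R^i$ is, and $|\phi_k^i|\le k$. So $\phi_k$ is a score profile, and
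$$0\le J(\phi_k)\le J(0)-\|\phi_k\|^2/(2k) .$$

By monotonicity of $\phi^i_k$,
$$\phi^i_k(s)^2\min\{F^i(s),1-F^i(s)\}\le\|\phi_k\|^2\le2kJ(0).$$
Thus $\phi^i_k(s)/k\to0$ for each $s\in(0,1)$. Since $\mathbf E\,Y^i_k(s,t^{-i})=G^i_k(\phi_k^i(s))$, the conclusion follows from (3). ∎

## Appendix B: proof of Proposition 4

**(a) implies (b).** Each $X^i(\cdot,t^{-i})$ is strictly increasing, so $0<X^i(t)<1$ whenever $0<t^i<1$. The function $s\mapsto\mathbf EX^i(s,t^{-i})$ is strictly increasing and agrees with the monotone function $Q^i$ on a dense set, so $Q^i$ is strictly increasing.

If $e^i+e^j\notin\mathcal A$, then $X^i+X^j\le1$ everywhere, as $\mathcal A$ is downward-closed. Hence $X^i(1,t^{-i})<1$ whenever $t^j>0$, and $Q^i(1-)\le\mathbf EX^i(1,t^{-i})<1$.

**(b) implies (c).** Fix $i$ and $0<r<s<1$. Let $\eta=\min\{X^i,1-X^i\}$ and
$$h(t^{-i})=\min\Big\{\int_0^r\eta(\cdot,t^{-i})\,dF^i,\ \int_s^1\eta(\cdot,t^{-i})\,dF^i\Big\},$$
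which is positive a.s.

Given a score profile $\phi$ and $b\in\{0,1\}$, let $M_b(t^{-i})$ be the maximum of $\sum_{j\ne i}\phi^j(t^j)a^j$ over $a\in\mathcal A$ with $a^i=b$. Put $\theta=M_0-M_1$. Since $X(t)$ is a mixture of points of $\mathcal A$,
$$\phi(t)\cdot X(t)\le X^i(t)\,[\phi^i(t^i)+M_1]+[1-X^i(t)]\,M_0 .$$
The maximum of $\phi(t)\cdot a$ over $\mathcal A$ is the larger of $\phi^i(t^i)+M_1$ and $M_0$. Therefore
$$\max_{a\in\mathcal A}\phi(t)\cdot a-\phi(t)\cdot X(t)\ge\eta(t)\,|\phi^i(t^i)-\theta(t^{-i})| .$$
The left-hand side has expectation $D(\phi)$. The integral of the right-hand side over $t^i$ is at least
$$h\cdot\big[(\theta-\phi^i(r))^++(\phi^i(s)-\theta)^+\big]\ge h\cdot[\phi^i(s)-\phi^i(r)].$$
So $\kappa=\mathbf Eh$ works.

**(c) implies (d).** Let $\Psi(z)=\log\sum_{a\in\mathcal A}e^{z\cdot a}$ and $R=Q$. Then $J\ge D\ge0$, so Lemma 1 applies and gives score profiles with $D(\phi_k)\le J(0)=\log|\mathcal A|$.

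By (c), the monotone functions $u_k^i=\phi^i_k-\phi^i_k(\frac12)$ are bounded in $k$ at each point of $(0,1)$. Let $q_k$ be the distribution on $\mathcal A$ proportional to $\exp\sum_i\phi_k^i(\frac12)a^i$. By Helly's selection theorem, we may pass to a subsequence along which $q_k\to q$ and each $u^i_k$ converges pointwise on $(0,1)$ to a finite, weakly increasing function $u^i$. Then for all $t\in(0,1)^n$,
$$Y_k(t)=\frac{\sum_aa\,q_k(a)e^{u_k(t)\cdot a}}{\sum_aq_k(a)e^{u_k(t)\cdot a}}\ \longrightarrow\ \frac{\sum_aa\,q(a)e^{u(t)\cdot a}}{\sum_aq(a)e^{u(t)\cdot a}}=:X(t).$$
By bounded convergence, $\mathbf EX^i(s,t^{-i})=Q^i(s)$ for all $s\in(0,1)$.

Let $\mathcal F$ be the support of $q$. The restrictions to $\mathcal F$ of affine functions form a closed subspace of $\mathbf R^{\mathcal F}$, which contains each $\log q_k$. So $\log q(a)=\gamma^0+\sum_i\gamma^ia^i$ on $\mathcal F$ for some constants. Thus $X$ is given by the raffle formula, with $w^i=\exp(\gamma^i+u^i)$. Because $Q^i$ is strictly increasing, $w^i$ must be strictly increasing and $a^i$ cannot be constant on $\mathcal F$.

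**(d) implies (a).** Extend each $w^i$ to $[0,1]$ by its limits in $[0,\infty]$; it remains strictly increasing. Call a type *extreme* iff it has $0$ or $\infty$ tickets. Only types $0$ and $1$ can be extreme.

If no rival of $i$ has an extreme type, define $X^i$ by the raffle formula. This reads
$$X^i(t)=\frac{w^i(t^i)}{w^i(t^i)+\beta^i(t^{-i})},$$
where $0<\beta^i<\infty$ because $a^i$ is not constant on $\mathcal F$. We take its value to be $1$ if $w^i(t^i)=\infty$. If some rival of $i$ has an extreme type, set $X^i(t)=t^i/n$. Which case applies depends only on $t^{-i}$, and in both, $X^i$ is strictly increasing in $t^i$. The rule agrees with the raffle on $(0,1)^n$, so it implements $Q$.

It remains to check feasibility at profiles with an extreme type. If there are two or more such types, or just one and it has no tickets, then $\sum_iX^i\le1$, so $X(t)$ is a mixture of $0$ and the unit vectors. Otherwise exactly one agent $j$ is extreme, and $w^j(t^j)=\infty$. Then $Q^j(1-)=1$ by monotone convergence, so $j$ is not contested. Hence $X(t)=e^j+\sum_{i\ne j}(t^i/n)e^i$ is a mixture of the points $e^j$ and $e^j+e^i$, all of which lie in $\mathcal A$. The monotonicity lemma now gives (a).

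**For matroids, (c) is equivalent to (e).** We have $B_\rho(c)=D(\phi)$ for $\phi^i=\mathbf 1_{(c^i,1]}$. If $c^i\in(0,1)$, then applying (c) with $r<c^i<s$ gives $B_\rho(c)>0$.

Conversely, assume (e). The function $B_\rho$ is continuous, hence non-negative everywhere. The greedy algorithm gives $\max_{a\in\mathcal A}z\cdot a=\int_0^\infty\rho(\{i:z^i>y\})\,dy$, and so
$$D(\phi)=\int_0^\infty B_\rho(c(y))\,dy+\sum_j\int_0^1(\phi^j)^-Q^j\,dF^j .$$
Fix $i$ and $0<r<s<1$. Both $\kappa_1=\min\{B_\rho(c):c^i\in[r,s]\}$ and $\kappa_2=\int_0^rQ^i\,dF^i$ are positive. Since $c^i(y)\in[r,s]$ whenever $\phi^i(r)^+<y<\phi^i(s)^+$,
$$D(\phi)\ge\kappa_1\big[\phi^i(s)^+-\phi^i(r)^+\big]+\kappa_2\,\phi^i(r)^-\ge\min\{\kappa_1,\kappa_2\}\big[\phi^i(s)-\phi^i(r)\big].\qquad∎$$

## Appendix C: proof of Proposition 1

Apply Proposition 4 to the matroid $\mathcal A=\{0,e^1,\dots,e^n\}$. Every agent is contested, and $B_\rho=B$. A set $\mathcal F$ with no constant coordinate is either $\mathcal A$ or $\mathcal A\setminus\{0\}$, corresponding to $w^0=1$ and $w^0=0$. A raffle's reduced form is strictly increasing, and has $Q^i(1-)<1$ iff $w^i$ is bounded. So conditions (1), (2) and (3) are (a), (e) and (d). The extension to $[0,1]^n$ was constructed in the proof that (d) implies (a).

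For uniqueness, let raffles $X$ and $\widehat X$, with tickets $w$ and $\widehat w$, both implement $Q$. The ex-ante probability of sale is one iff the seller has no ticket, so $w^0=\widehat w^0$. Let $\lambda^i=\widehat w^i(t^i)/w^i(t^i)$ for $i\ge1$, let $\lambda^0=1$, and let $f(\lambda)=(\lambda-1)/(\lambda+1)$.

Fix $t\in(0,1)^n$, and let $I\in\{0,\dots,n\}$ be the holder of the winning ticket under $X(t)$. The second raffle reweights the distribution of $I$ by $\lambda^I$, and $f(\lambda^0)=0$. Hence, with moments taken over $I$,
$$\sum_{i=1}^nf(\lambda^i)\big[\widehat X^i(t)-X^i(t)\big]=\frac{\operatorname{Cov}\big(f(\lambda^I),\lambda^I\big)}{\mathbf E\lambda^I}\ge0 .$$
Since $f$ is strictly increasing, equality requires $\lambda^I$ to be constant, in which case $\widehat X(t)=X(t)$. The left-hand side has mean zero over $t$, because $f(\lambda^i)$ is a bounded function of $t^i$ and both rules implement $Q$. So $\widehat X=X$ a.s. ∎
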